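\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{(#1\,|\,#2)}

\begin{document}

\title{Equilibrium Liquidity Provision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A continuum of price-taking traders with local mean-variance preferences hedge offsetting risks, using market orders and limit orders at the best quotes. Under boundedness conditions, but without any Markovian structure, we show that for given execution rates of limit orders exactly one pair of bid and ask price processes clears the market. As the execution rate $\alpha$ grows, the spread is $o(1/\alpha)$, and it has the exact order $\alpha^{-1-H}$ for hedging needs of regularity $H$. For needs driven by private Brownian motions and continuous coefficients, we determine the leading-order quotes, positions, and welfare explicitly, up to one scalar equation.
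\end{abstract}

\section{Introduction}

Whenever a limit order is executed, somebody else has decided to pay the spread rather than wait. The two sides of this transaction are usually studied separately. Models with proportional transaction costs describe liquidity takers, who keep their positions in a no-trade region \cite{ww,js}. K\"uhn and Stroh \cite{ks} and K\"uhn and Muhle-Karbe \cite{kmk} describe a small liquidity provider, whose limit orders at the bid and the ask are executed at rates $\alpha^b_t$ and $\alpha^a_t$. For a small half-spread $\eps_t$, volatility $\sigma_t$, and risk aversion $\gamma$, the leading-order optimal policy of \cite{kmk} alternates between the positions
\begin{equation}\label{eq:kmk}
\frac{2\eps_t\alpha^a_t}{\gamma\sigma_t^2}\qquad\text{and}\qquad-\frac{2\eps_t\alpha^b_t}{\gamma\sigma_t^2}.
\end{equation}
The spread and the rates are separate inputs of that model. Its authors point out that they cannot really be independent, and postulate $\alpha\sim\eps^{-\vartheta}$ with a free exponent $\vartheta\in(0,1)$. The magnitudes of both positions and profits depend on this exponent. This leaves open which combinations of spreads and execution rates can actually occur.

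The present article answers this question by closing the model. There are \emph{no} exogenous orders and \emph{no} designated liquidity providers. Each of a continuum of traders has the trading opportunities of \cite{kmk} and a target position $Y_t$, her hedging need. The targets sum to zero, and each is a martingale with bounded variance rate plus a bounded process. In equilibrium, the market orders on each side of the book match the executed limit orders at all times. We obtain three results.

First, for any execution rates that are bounded and bounded away from zero, equilibrium bid and ask prices exist and are unique. Rates, volatility, and targets may depend on common shocks in a non-Markovian way. This result is exact, that is, it does not require small spreads.

Second, equilibrium determines the exponent. As the rates are scaled up, the product of the rate and the spread always tends to zero. Hence the restriction $\vartheta<1$ of \cite{kmk} is a consequence of equilibrium. If the targets move by an amount of order $\delta^H$ over periods of length $\delta$, then
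\begin{equation}\label{eq:exponent}
\vartheta=\frac1{1+H}.
\end{equation}
Smooth hedging needs give $\vartheta=1/2$, diffusive ones give $\vartheta=2/3$, and every value in $[1/2,1)$ occurs.

Third, we solve for the equilibrium at the leading order if the targets are driven by private Brownian motions and the coefficients are continuous. Suppose for illustration that all targets have the same volatility $\eta_t$ and that $\alpha^b_t=\alpha^a_t=\alpha_t/2$. Then the half-spread is asymptotically
\begin{equation}\label{eq:law}
\eps_t=\frac{z-1/z}{\sqrt2}\,\frac{\gamma\sigma_t^2\eta_t}{\alpha_t^{3/2}}\approx0.2589\,\frac{\gamma\sigma_t^2\eta_t}{\alpha_t^{3/2}},\qquad\text{where } z\tanh z=1,\ z>0.
\end{equation}
The power $3/2$ has a simple explanation. Between two executions, a target moves by about $\eta/\sqrt\alpha$. Other traders have to absorb imbalances of this size. By \eqref{eq:kmk}, they are willing to hold about $\eps\alpha/(\gamma\sigma^2)$, and equating the two quantities gives \eqref{eq:law} up to the constant. The general formula allows for asymmetric rates and for heterogeneous traders, including the pure liquidity providers of \cite{kmk}. It also locates the fundamental value within the spread.

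The idea that the terms of trade must balance market orders against executed limit orders is due to earlier work; Large \cite{large} exploits it in a stationary sequential game. In the dynamic equilibrium models \cite{fkk05,gpr,rosu}, traders arrive at exogenous rates with a fixed quantity to trade. Gayduk and Nadtochiy construct equilibria for a continuum of agents with heterogeneous beliefs who face an external demand, in discrete time \cite{gn1} and in continuous time between two trades \cite{gn2}. More recent contributions treat competitive dealers \cite{bem}, informed order flow \cite{cl}, and mean field games coupled to a reduced-form order book \cite{lf}. Our preferences and trading motives follow the literature on equilibria with transaction costs \cite{lmw,bfhm,gms}. There, the cost is an input and is not earned by any of the optimizing agents. We are not aware of an earlier existence and uniqueness theorem in which the same risk-averse agents pay and earn an endogenous spread in continuous time, nor of earlier derivations of \eqref{eq:exponent} or \eqref{eq:law}.

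We retain the main simplifications of the basic model of \cite{kmk}: limit orders are placed only at the best quotes, they are executed in full, and there is no adverse selection. Unlike there, we use local mean-variance preferences rather than general utilities. Moreover, the two clearing conditions can only determine two of the four processes bid, ask, $\alpha^b$, and $\alpha^a$. We first take the rates as given, as is natural if they reflect monitoring technology (compare \cite{fkk13}). The converse problem, where the quotes are prescribed and the rates adjust, is solved at the leading order only.

Section 2 sets up the market and Section 3 states the results, whose proofs are given in Section 4. Section 5 treats prescribed quotes.

\section{Model}

\subsection{Limit Order Market}

Fix a horizon $T$ and two filtered probability spaces $(\Omega^j,\bF^j,P^j)$, $j=0,1$, satisfying the usual conditions. The first carries the shocks common to all traders. The second, independent of the first, carries the type and private shocks of a typical trader. A process is called \emph{common} if it is $\bF^0$-progressive.

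The execution rates $\alpha^b,\alpha^a$ are $\bF^0$-predictable. Given $(\omega^0,\omega^1)$, let $N^b,N^a$ be independent Poisson processes with intensities $\alpha^b(\omega^0),\alpha^a(\omega^0)$. Their jump times, called \emph{executions}, are the times at which this trader's limit orders at the bid and the ask are filled. Let $\bG$ be the usual augmentation of the filtration generated by $\bF^0$ and $\bF^1$, and $\bF$ that of the filtration generated by $\bG$, $N^b$, and $N^a$. We write $E^0$ for integration over $(\omega^1,N^b,N^a)$ with $\omega^0$ fixed. As usual for a continuum of conditionally independent agents, $E^0$ is the average over the population. For measurable processes, set
\[
\ip{X}{X'}=E\int_0^TX_tX'_t\,dt,\qquad\|X\|=\ip XX^{1/2}.
\]
``Almost everywhere'' refers to $dt\otimes dP$, and the index $i$ ranges over $\{b,a\}$.

There is a safe asset with price one and a risky asset in zero net supply, which pays $S_T$ at time $T$. Its fundamental value $S$ is a square-integrable $\bF^0$-martingale with $d\langle S\rangle_t=\sigma_t^2dt$. The bid and ask prices are $S+p^b$ and $S+p^a$. The \emph{quotes} $p=(p^b,p^a)$ are common processes with $p^b\le p^a$ and $\|p^i\|<\infty$.\footnote{The values $p^b=-\infty$ and $p^a=\infty$ are allowed on a null set of times. They describe an empty side of the book.} The half-spread is $\eps=(p^a-p^b)/2$.

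As in \cite{ks,kmk}, a trader chooses cumulative market buy and sell orders $M^B,M^S$ and the sizes $L^B,L^S$ of her limit buy and sell orders. Her net purchases at the bid and the ask, and her position, are
\[
\Phi^b_t=\int_0^tL^B_s\,dN^b_s-M^S_t,\qquad\Phi^a_t=M^B_t-\int_0^tL^S_s\,dN^a_s,\qquad\vp=\Phi^b+\Phi^a.
\]

\begin{definition}
A \emph{strategy} $\fS=(M^B,M^S,L^B,L^S)$ consists of nondecreasing, c\`adl\`ag, $\bF$-adapted processes $M^B,M^S$ with $M^B_{0-}=M^S_{0-}=0$ and $\bF$-predictable processes $L^B,L^S\ge0$, such that $E[M^B_T+M^S_T]$, $\|L^B\|$, $\|L^S\|$, and $\|\vp\|$ are finite. It is \emph{admissible} for the quotes $p$ if $E[\int|p^b|\,dM^S+\int|p^a|\,dM^B]<\infty$.
\end{definition}

Integrals without limits extend over $[0,T]$. The admissible strategies form a convex cone. Terminal wealth equals $\int\vp_-\,dS-\sum_i\int p^i\,d\Phi^i$, so its expectation is
\[
G(\fS,p)=-\sum_iE\int p^i\,d\Phi^i.
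\]

\subsection{Preferences}

The trader has an outside exposure that would be hedged by holding $Y_t$ shares, where $Y$ is c\`adl\`ag and $\bG$-adapted. With risk aversion $\gamma>0$, she maximizes
\[
J(\fS,p)=G(\fS,p)-R(\vp),\qquad R(\vp)=\frac12E\int_0^Tc_t(\vp_t-Y_t)^2dt,\qquad c_t=\gamma\sigma_t^2.
\]
Types with $Y=0$ are pure liquidity providers.

\begin{assumption}\label{ass:basic}
\begin{enumerate}
\item The processes $\alpha^b,\alpha^a,\sigma$ are bounded and bounded away from zero.
\item There are a constant $K$ and a square-integrable $\bG$-martingale $Y^m$ with $Y^m_0=0$ such that $|Y-Y^m|\le K$ and $d\langle Y^m\rangle_t\le K\,dt$.
\item The hedging needs net out: $E^0Y_t=0$ for all $t$.
\end{enumerate}
\end{assumption}

By (iii), $S$ would be the equilibrium price in a frictionless market. This condition plays the role of the martingale assumption in \cite{kmk}.

\begin{remark}
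Heterogeneous risk aversions can be reduced to this setting. If $\gamma$ is $\cF^1_0$-measurable, bounded, and bounded away from zero, multiply all orders and targets by $\gamma$ and reweight $P^1$ with a density proportional to $1/\gamma$. This gives an equivalent economy with risk aversion one.
\end{remark}

\subsection{Equilibrium}

\begin{definition}
A strategy \emph{clears the market} if, almost surely, $E^0\Phi^b_t=E^0\Phi^a_t=0$ for all $t$. An \emph{equilibrium} consists of quotes $p$ and a strategy that clears the market and maximizes $J(\cdot,p)$ over all strategies admissible for $p$.
\end{definition}

At the bid, clearing means $dE^0M^S_t=\alpha^b_t\,E^0[L^B_t]\,dt$. Thus the execution rate on which the traders base their decisions equals the flow of market orders divided by the depth of the book.

\section{Main Results}

\begin{theorem}\label{thm:exist}
Suppose Assumption \ref{ass:basic} holds. Then an equilibrium exists. Its quotes $p^b,p^a$ and positions $\vp$ are unique almost everywhere, and $p^b\le0\le p^a$ almost everywhere. The positions minimize the aggregate risk $R$ over all strategies that clear the market.
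\end{theorem}

The orders themselves are not unique, because a purchase at the bid can be resold at once at the same price.

To study frequent executions, we fix all other primitives and set
\[
\alpha^b_t=n\lambda^b_t,\qquad\alpha^a_t=n\lambda^a_t,\qquad n\to\infty.
\]
Equilibrium quantities then carry the index $n$. We write $x_n\asymp y_n$ if $x_n/y_n$ is bounded and bounded away from zero for large $n$.

\begin{theorem}\label{thm:order}
Suppose Assumption \ref{ass:basic} holds. Then $n\|\eps^n\|\to0$. Suppose in addition that $Y_0=0$ and that $Y$ has \emph{regularity} $H\in(0,1]$, in the sense that
\begin{equation}\label{eq:H}
\sup_{s<t}\frac{E|Y_t-Y_s|^2}{(t-s)^{2H}}<\infty,\qquad\liminf_{\delta\downarrow0}\ \delta^{-H}\int_0^{T-\delta}E|Y_{t+\delta}-Y_t|\,dt>0.
\end{equation}
Then
\[
\|\eps^n\|\asymp n^{-1-H},\qquad\|\vp^n-Y\|\asymp n^{-H}.
\]
\end{theorem}

This is the precise form of \eqref{eq:exponent}. Condition \eqref{eq:H} holds with $H=1$ for $Y_t=\xi t$, where $\xi\neq0$ is a bounded, centered private type. It holds with $H\in(0,1)$ for the sine of a private fractional Brownian motion with Hurst index $H$. It holds with $H=1/2$ for every It\^o process with bounded coefficients and nonzero martingale part, whether it is driven by private or by common noise. In the last case, the lower bound follows from the second and fourth moments of the increments by H\"older's inequality.

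For the explicit solution, we impose more structure.

\begin{assumption}\label{ass:ito}
The processes $\lambda^b,\lambda^a,\sigma$ are continuous, and
\[
dY_t=\nu_t\,dt+\eta_t\,dB_t,\qquad Y_0=0,
\]
for an $\bF^1$-Brownian motion $B$ and bounded $\bG$-progressive processes $\nu,\eta$. The volatility $\eta$ is continuous and nonnegative, and its population average $E^0\eta_t$ is bounded away from zero.
\end{assumption}

For $w>0$ and $h>0$, let $\beta(w,h)$ be the unique positive root of
\begin{equation}\label{eq:beta}
\beta-h\tanh(\beta/h)=w,\qquad\text{and set}\qquad\Gamma(w,h)=\frac{2h}{\sinh(2\beta(w,h)/h)}.
\end{equation}
Extend these functions by $\beta(w,0)=w$ and $\Gamma(w,0)=0$. Put
\[
\lambda_t=\lambda^b_t+\lambda^a_t,\qquad I_t=\frac{\lambda^b_t-\lambda^a_t}{\lambda_t},\qquad h_t=\frac{\eta_t}{\sqrt{2\lambda_t}},
\]
and let the common process $w_t$ be the unique positive solution (see Lemma \ref{lem:w}) of
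\begin{equation}\label{eq:w}
(1-I_t^2)\,w_t=E^0\big[\Gamma(w_t,h_t)\big].
\end{equation}
With $\beta_t=\beta(w_t,h_t)$ and $z_t=\beta_t/h_t\in(0,\infty]$, define
\begin{equation}\label{eq:eq}
e_t=\frac{c_tw_t}{\lambda_t},\qquad q_t=e_tI_t\,E^0[\Theta(z_t)],\qquad\Theta(z)=1-\frac{\tanh z-z/\cosh^2z}{2(z-\tanh z)},\quad\Theta(\infty)=1.
\end{equation}
These will be the rescaled half-spread and the rescaled difference between the mid price and $S$.

Consider the following strategy $\wh\fS^n$, with position $\wh\vp^n$. Nothing is traded before the first execution. At a jump time $\tau$ of $N^b$ (upper sign) or $N^a$ (lower sign), the position is moved to
\begin{equation}\label{eq:target}
\wh\vp^n_\tau=Y_\tau+n^{-1/2}(\pm\beta_\tau-I_\tau w_\tau)
\end{equation}
by a trade at the corresponding quote.\footnote{The required size is predictable and is posted as a limit order. If it has the wrong sign, a market order at the same quote is used instead.} Until the next execution, the trader uses the minimal market orders that keep
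\begin{equation}\label{eq:y}
y_t=\sqrt n\,\big(\wh\vp^n_t-Y_\tau-\eta_\tau(B_t-B_\tau)\big)+I_\tau w_\tau
\end{equation}
in $[-\beta_\tau,\beta_\tau]$. Thus $y$ is a reflected Brownian motion that is restarted from an endpoint at each execution.

\begin{theorem}\label{thm:explicit}
Suppose Assumptions \ref{ass:basic} and \ref{ass:ito} hold. Then the equilibria $(p^n,\fS^n)$ satisfy
\[
\big\|n^{3/2}p^{b,n}-(q-e)\big\|\to0,\qquad\big\|n^{3/2}p^{a,n}-(q+e)\big\|\to0,\qquad\sqrt n\,\|\vp^n-\wh\vp^n\|\to0.
\]
Both the equilibrium welfare $J(\fS^n,p^n)$ and the performance $J(\wh\fS^n,p^n)$ of the above strategy equal
\[
-\frac1{2n}E\int_0^Tc_t\Big(\beta_t^2-2h_t\beta_t\coth z_t+2h_t^2-I_t^2w_t^2\Big)dt+o(1/n).
\]
\end{theorem}

If $\eta$ is common and $I=0$, then \eqref{eq:w} reads $z-\tanh z=\coth z-\tanh z$, and we obtain \eqref{eq:law}.

Equation \eqref{eq:beta} connects the theories of liquidity provision and liquidity taking. For a trader with $Y=0$ we have $\beta=w$, and the positions \eqref{eq:target} are exactly \eqref{eq:kmk} with $\eps=n^{-3/2}e$. For a trader with a very volatile target, $\beta/h$ is small and $\beta^3\approx3h^2w$. The half-width of her band is then approximately $(3\eps\eta^2/2c)^{1/3}$, which is the formula of \cite{ww}.

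The proof also shows that under $\wh\fS^n$ the rescaled depths at the bid and the ask are $E^0\beta-Iw$ and $E^0\beta+Iw$ in the limit. Since $q$ has the sign of $I$, the fundamental value lies closer to the quote with the thinner queue. Formula \eqref{eq:eq} is therefore an equilibrium counterpart of the empirical micro-price \cite{stoikov}.

\section{Proofs}

We first relate optimality to shadow prices, an approach taken from \cite{jk,ks,kmk}. We then obtain the equilibrium from a planner's problem. The main difficulty is that the risk $R$ does not control trading volume, since large positions could be passed from one trader to the next very quickly. A comparison of two traders rules this out. Next, we derive the bounds of Theorem \ref{thm:order}. Finally, we show that $\wh\fS^n$ is an approximate equilibrium, and deduce that it is close to the exact one by a monotonicity argument in the style of Lasry and Lions \cite{ll}.

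\subsection{Shadow Prices}

Given $(\omega^0,\omega^1)$, the executions are Poisson, and their law on $[0,t]$ is $\cF^0_t$-measurable. This has the following consequences, which we use freely. The operator $E^0$ maps $\cF_t$-measurable variables to $\cF^0_t$-measurable ones. All $\bG$-martingales are $\bF$-martingales and do not jump at executions. If $\theta$ is a nonnegative or integrable function of predictable and common processes, then
\begin{equation}\label{eq:comp}
E^0\int\theta\,dN^i=\int\alpha^iE^0[\theta]\,dt.
\end{equation}
Moreover, $\cF_\tau=\cF_{\tau-}$ at each jump time $\tau$ of $N^i$. To see this, pass to the equivalent measure under which $N^b,N^a$ are standard Poisson processes independent of $\bG$. The martingale generated by the product of a bounded function of $(\omega^0,\omega^1)$ and a bounded function of $(N^b,N^a)$ then factorizes. At $\tau$, the first factor does not jump, and the second is a function of $\tau$ and the earlier executions. Such products are total, which proves the claim. Hence every optional process agrees with a predictable one at the jump times of $N^i$.

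Call a strategy \emph{regular} if $E^0M^B$ and $E^0M^S$ are time integrals of processes with finite norm. A regular strategy is admissible for all quotes. If $\zeta^i$ denotes the density of $E^0\Phi^i$, then
\begin{equation}\label{eq:regular}
G(\fS,p)=-\sum_i\ip{p^i}{\zeta^i}.
\end{equation}
In particular, a strategy that clears the market is regular and has $G(\fS,p)=0$ for all $p$.

For a progressive process $\mu$ with $\|\mu\|<\infty$, the \emph{process with drift $\mu$} is the c\`adl\`ag version of
\[
Z_t=-E\Big[\int_t^T\mu_s\,ds\,\Big|\,\cF_t\Big].
\]
Thus $Z_T=0$, and $Z-\int_0^\cdot\mu\,dt$ is a square-integrable martingale. We say that $Z$ \emph{matches} two common processes $p^b,p^a$ if $Z=p^i$ at the jump times of $N^i$, for both $i$. If in addition $p$ are quotes and $p^b\le Z\le p^a$ at all times, we call $Z$ a \emph{shadow price} for $p$.

\begin{lemma}\label{lem:shadow}
Let $Z$ be a shadow price for $p$ with drift $\mu$. Then every admissible strategy satisfies
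\[
G(\fS,p)=\ip\vp\mu-E\Big[\int(Z-p^b)\,dM^S+\int(p^a-Z)\,dM^B\Big]\le\ip\vp\mu.
\]
\end{lemma}

\begin{proof}
Put $dA=(Z-p^b)\,dM^S+(p^a-Z)\,dM^B\ge0$. Since $Z$ matches $p$, we have $\sum_ip^id\Phi^i=Z\,d\vp+dA$. Let $f_k(x)=k\tanh(x/k)$. Then $df_k(\vp)=\theta^kd\vp$, where $\theta^k=\int_0^1f_k'(\vp_-+r\Delta\vp)\,dr$ is nonnegative and increases to one. Integration by parts and $Z_T=0$ give
\[
-\sum_i\int\theta^kp^i\,d\Phi^i=\int f_k(\vp_-)\,dZ-\int\theta^k\,dA.
\]
As $f_k$ is bounded, the first term on the right has expectation $\ip{f_k(\vp)}\mu$. Take expectations and let $k\to\infty$, using monotone convergence for the last term and dominated convergence for the others.
\end{proof}

The next inequality converts estimates for positions into estimates for prices.

\begin{lemma}\label{lem:poincare}
Let $Z$ have drift $\mu$ and match the common processes $p^b,p^a$. If $\alpha^b,\alpha^a\ge\underline\alpha>0$, then
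\[
\max\{\|Z\|,\|p^b\|,\|p^a\|\}\le4\|E^0Z\|+4\|\mu\|/\underline\alpha.
\]
\end{lemma}

\begin{proof}
It\^o's formula gives $0=EZ_T^2=EZ_0^2+2\ip Z\mu+E[Z,Z]_T$. At the jump times of $N^i$, we have $\Delta Z=p^i-Z_-$. By \eqref{eq:comp},
\[
\underline\alpha\,\|p^i-Z\|^2\le E[Z,Z]_T\le2\|Z\|\,\|\mu\|.
\]
Since $E^0Z$ is the common process closest to $Z$, it follows that
\[
\|Z-E^0Z\|\le\|Z-p^i\|\le\tfrac12\|Z\|+\|\mu\|/\underline\alpha.
\]
Hence $\|Z\|\le2\|E^0Z\|+2\|\mu\|/\underline\alpha$ and $\|p^i\|\le\frac32\|Z\|+\|\mu\|/\underline\alpha$.
\end{proof}

\begin{lemma}\label{lem:foc}
Let $(p,\fS)$ be an equilibrium and let $Z$ be the process with drift $\mu=c(\vp-Y)$. Then
\begin{equation}\label{eq:foc}
\ip\vp\mu=0,\qquad G(\fS',p)\le\ip{\vp'}\mu\quad\text{for all admissible }\fS'.
\end{equation}
Moreover, $Z$ matches $p$ and $E^0Z=0$. Almost everywhere, both $Z$ and $0$ lie in $[p^b,p^a]$.
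\end{lemma}

\begin{proof}
Differentiate $J(r\fS,p)$ at $r=1$ and $J(\fS+r\fS',p)$ at $r=0+$. As $G(\fS,p)=0$, this gives \eqref{eq:foc}. If the orders of $\fS'$ have square-integrable total variation, then $\ip{\vp'}\mu=-E\int Z\,d\vp'$, so that
\[
\sum_iE\int(Z-p^i)\,d\Phi'^{\,i}\le0.
\]
Taking only the market sell orders $1_{\{Z<p^b\}}(dt+dN^b)$ shows that $Z\ge p^b$ almost everywhere and at the jump times of $N^b$. Taking only a limit buy order of size one then gives equality at these jump times. The ask is treated in the same way. Finally, $E^0\mu=0$, so $E^0Z_t=E[Z_t|\cF^0_t]=0$. Applying $E^0$ to $p^b\le Z\le p^a$ gives the last assertion.
\end{proof}

\subsection{Existence and Uniqueness}

In this subsection, constants depend only on $\gamma$, $T$, and the bounds in Assumption \ref{ass:basic}. Consider a planner who chooses predictable rates $u^b\le0\le u^a$ of market orders and predictable purchases $\ell^b,\ell^a$, of either sign, at the executions. They are subject to
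\begin{equation}\label{eq:planner}
\|u^i\|+\|\sqrt{T-\cdot}\;\ell^i\|<\infty,\qquad E^0[u^i+\alpha^i\ell^i]=0\quad\text{almost everywhere.}
\end{equation}
The position on $[0,T)$ is $\vp=\sum_i\int_0^\cdot(u^idt+\ell^idN^i)$. For $\delta>0$, the planner minimizes
\begin{equation}\label{eq:penalized}
R(\vp)+\frac\delta2\sum_i\|u^i\|^2.
\end{equation}

\begin{lemma}\label{lem:planner}
A minimizer of \eqref{eq:penalized} exists. For it, the process $Z$ with drift $\mu=c(\vp-Y)$ matches two common processes $p^b,p^a$, and
\begin{equation}\label{eq:feedback}
u^b=-\frac{(p^b-Z)^+}\delta,\qquad u^a=\frac{(Z-p^a)^+}\delta\quad\text{almost everywhere},\qquad\ip\vp\mu\le0.
\end{equation}
\end{lemma}

\begin{proof}
Let $V=\sum_i\int_0^\cdot\ell^idN^i$. Since $EV_t^2\le C\sum_iE\int_0^t(\ell^i)^2ds$, we have $\|V\|\le C\sum_i\|\sqrt{T-\cdot}\;\ell^i\|$. The reverse inequality also holds, with another constant. Indeed, after an execution $\tau$ there is no further one with a conditional probability bounded away from zero, so $E\sum_\tau(T-\tau)V_\tau^2\le C\|V\|^2$. In addition, $E\sum_\tau V_{\tau-}^2\le C\|V\|^2$ by \eqref{eq:comp}, and the purchase at $\tau$ is $V_\tau-V_{\tau-}$. Thus \eqref{eq:penalized} is convex, continuous, and coercive on a closed convex cone in a Hilbert space, and it has a minimizer.

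Let $Z^i$ be predictable and equal to $Z$ at the jump times of $N^i$. Then $\|Z^i\|<\infty$, because $E\sum_\tau Z_\tau^2\le2E\sum_\tau Z_{\tau-}^2+2E[Z,Z]_T$. For a feasible direction $(\wt u,\wt\ell)$ of finite norm, the first-order condition and integration by parts give
\[
\sum_i\Big(\ip{\delta u^i-Z}{\wt u^i}-\ip{\alpha^iZ^i}{\wt\ell^i}\Big)\ge0.
\]
The direction $\wt u=0$, $\wt\ell^i=Z^i-E^0Z^i$ shows that $Z^i$ equals the common process $p^i:=E^0Z^i$ almost everywhere. So $Z$ matches $p$. The directions with $\wt\ell^i=-E^0\wt u^i/\alpha^i$ give $\ip{\delta u^i-Z+p^i}{\wt u^i}\ge0$ whenever $u^i+\wt u^i$ has the required sign. This yields the formulas for $u^i$. Scaling the minimizer gives $\ip\vp\mu=-\delta\sum_i\|u^i\|^2$.
\end{proof}

The following bound on the order sizes is the key to existence.

\begin{lemma}\label{lem:volume}
For the minimizers of Lemma \ref{lem:planner}, $\|\ell^b\|$ and $\|\ell^a\|$ are bounded uniformly in $\delta$.
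\end{lemma}

\begin{proof}
Put $x=\vp-Y^m$, and let $x^i=x_-+\ell^i$ be its value after an execution on side $i$.

\emph{Step 1: Two traders.} Consider two traders with the same $\omega^0$ and independent private shocks, and mark the second by a prime. Given these shocks, take for each side $i$ three Poisson processes with intensity $\alpha^i/2$, all six independent. The first executes only the first trader, the second only the second trader, and the third both. Each trader then has the correct marginal law. Her martingales remain martingales in the joint filtration, because the conditional law of the additional information up to time $t$ depends only on her own information up to $t$. By conditional independence, her process $Z$ does not jump when only the other trader is executed.

We claim that there is a constant $C_0$, independent of $\delta$, such that for every stopping time $\tau$ of the joint filtration,
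\begin{equation}\label{eq:compare}
x_\tau-x'_\tau\le C_0\quad\text{on }\{\tau<T,\ Z_\tau\ge Z'_\tau\}.
\end{equation}
Let $A$ be the part of this event on which the inequality fails. Let $\rho_1$ be the first execution of either trader after $\tau$, and let
\[
\rho=\rho_1\wedge T\wedge\inf\{t>\tau:Z_t-Z'_t\le-\delta/(2T)\}.
\]
On $A$ we have $\rho>\tau$ by right-continuity. By \eqref{eq:feedback}, the trading rate $u^b+u^a$ is a nondecreasing function of $Z$ with Lipschitz constant $2/\delta$, and this function is the same for both traders. Hence $\vp-\vp'$ decreases by at most one on $[\tau,\rho)$. With $\wt Y=Y^m-Y'^{\,m}$, we obtain on $A$ that
\begin{equation}\label{eq:driftbound}
\mu_t-\mu'_t\ge c_t\big(C_0-1-2K-|\wt Y_t-\wt Y_\tau|\big),\qquad t\in[\tau,\rho).
\end{equation}

At the three kinds of executions on side $i$, the difference $Z-Z'$ jumps to $p^i-Z'_-$, $Z_--p^i$, and $0$, respectively. These values sum to $Z_--Z'_-$. With $\alpha=\alpha^b+\alpha^a$, the process $D_t=(Z_t-Z'_t)1_{\{t<\rho_1\}}$ therefore has the drift rate $\mu-\mu'-\alpha D/2$ on $(\tau,\rho_1]$. Put $g_t=\exp(\frac12\int_\tau^t\alpha\,ds)$. Since $D_\rho\le0\le D_\tau$ on $A$,
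\begin{equation}\label{eq:contra}
0\ge E\big[1_A(g_\rho D_\rho-D_\tau)\big]=E\Big[1_A\int_\tau^\rho g_t(\mu_t-\mu'_t)\,dt\Big].
\end{equation}
Write $L=E[1_A(\rho-\tau)]$. As $d\langle\wt Y\rangle\le4K\,dt$, the inequalities of Cauchy--Schwarz and Doob give
\[
E\Big[1_A\int_\tau^\rho|\wt Y_t-\wt Y_\tau|\,dt\Big]\le(TL)^{1/2}(16KL)^{1/2}=4\sqrt{KT}\,L.
\]
The product $gc$ lies between two positive constants. For $C_0$ large enough, \eqref{eq:driftbound} thus shows that the right-hand side of \eqref{eq:contra} is at least $L$. Then $L=0$ and $P(A)=0$, which proves \eqref{eq:compare}.

\emph{Step 2: Buyers never hold much more than sellers.} Apply \eqref{eq:compare} and its mirror image at the joint executions at the bid, where $Z=Z'$. Apply it also at the bid executions of the first trader alone, where $Z=p^b$. By compensation, we get almost everywhere
\[
|x^b-x'^{\,b}|\le C_0,\qquad x^b-x'\le C_0\quad\text{on }\{Z'<p^b\}.
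\]
These statements remain true for two traders who are conditionally independent given $\omega^0$. Indeed, their joint law is absolutely continuous with respect to the one in Step 1: joint executions are absent with positive probability, and the Poisson laws with intensities $\alpha^i$ and $\alpha^i/2$ are equivalent. Now integrate out the first trader, and argue symmetrically at the ask. With $\kappa^i=E^0x^i$, this gives almost everywhere
\[
|x^i-\kappa^i|\le C_0,\qquad x\ge\kappa^b-C_0\ \text{ on }\{u^b<0\},\qquad x\le\kappa^a+C_0\ \text{ on }\{u^a>0\}.
\]
Consequently,
\[
xu^i+\alpha^ix^i\ell^i\le\kappa^i(u^i+\alpha^i\ell^i)+C_0(|u^i|+\alpha^i|\ell^i|).
\]
By \eqref{eq:planner}, the first term on the right has population average zero, and $E^0|u^i|\le\alpha^iE^0|\ell^i|$. Hence
\begin{equation}\label{eq:cancel}
E^0[xu^i+\alpha^ix^i\ell^i]\le2C_0\,\alpha^iE^0|\ell^i|.
\end{equation}

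\emph{Step 3: The bound.} At an execution on side $i$, the square of $x$ changes by $2x^i\ell^i-(\ell^i)^2$. For $t<T$, It\^o's formula and \eqref{eq:cancel} yield
\begin{align*}
0\le Ex_t^2&=E\langle Y^m\rangle_t+\sum_iE\int_0^t\big(2xu^i+2\alpha^ix^i\ell^i-\alpha^i(\ell^i)^2\big)ds\\
&\le KT+\sum_iE\int_0^t\alpha^i\big(8C_0^2-\tfrac12(\ell^i)^2\big)ds.
\end{align*}
Letting $t\uparrow T$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
\emph{Step 1: Compactness.} Take the planner's minimizers along a sequence $\delta\downarrow0$. Their objective values are at most $R(0)$. So $\|\vp\|$ and $\|\mu\|$ are bounded, and by \eqref{eq:feedback},
\begin{equation}\label{eq:violation}
\|(p^b-Z)^+\|+\|(Z-p^a)^+\|=O(\sqrt\delta).
\end{equation}
By Lemmas \ref{lem:poincare} and \ref{lem:volume}, $\|p^i\|$, $\|\ell^i\|$, and hence $E\int|u^i|dt$ are bounded as well. Recall that every $L^1$-bounded sequence of nonnegative random variables has forward convex combinations that converge almost surely to a finite limit \cite[Lemma A1.1]{ds}. Together with Mazur's lemma and a diagonal argument, this provides forward convex combinations along which $\vp,p^i,\ell^i$ converge in norm, and $\int_0^t|u^i|ds$ converges almost surely for all rational $t$ and for $t=T$. Then $\mu$ converges in norm, and $Z$ converges uniformly in probability. From now on, $\vp,p^i,\ell^i,\mu,Z$ denote the limits.

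\emph{Step 2: A strategy that clears the market.} Let $A^i$ be the right-continuous regularization of the nondecreasing limit of $\int_0^\cdot|u^i|ds$. Convergence holds at all its continuity points, so
\[
\vp=A^a-A^b+\sum_i\int_0^\cdot\ell^idN^i\quad\text{almost everywhere.}
\]
Apply Fatou's lemma under $E^0$ to the increments between rational times. In view of \eqref{eq:planner}, it shows that the common processes
\[
\Lambda^b=\int_0^\cdot\alpha^bE^0\ell^b\,dt-E^0A^b,\qquad\Lambda^a=-\int_0^\cdot\alpha^aE^0\ell^a\,dt-E^0A^a
\]
are continuous, nondecreasing, and start at zero. They coincide, because $\Lambda^b-\Lambda^a=E^0\vp=0$. Set $L^B=(\ell^b)^+$, $L^S=(\ell^a)^-$, and
\[
M^S=A^b+\Lambda^b+\int_0^\cdot(\ell^b)^-dN^b,\qquad M^B=A^a+\Lambda^a+\int_0^\cdot(\ell^a)^+dN^a.
\]
This strategy $\fS$ has position $\vp$ and clears the market.

\emph{Step 3: Quotes.} The limit $Z$ has drift $\mu=c(\vp-Y)$ and, by \eqref{eq:comp}, matches $p$. By \eqref{eq:violation} and convexity, $p^b\le Z\le p^a$ almost everywhere. For $t<T$, replace $p^b_t$ by $\limsup_kk\int_t^{t+1/k}p^b_s\,ds$ and $p^a_t$ by the corresponding $\liminf$, and set both to zero at $T$. The new processes are common since $\bF^0$ is right-continuous. They agree with the old ones almost everywhere, so $Z$ still matches them. As $Z$ is right-continuous, $p^b\le Z\le p^a$ now holds at all times. Thus $Z$ is a shadow price for $p$.

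\emph{Step 4: Optimality.} The functional $\vp\mapsto\ip\vp{c(\vp-Y)}$ is convex and continuous, so $\ip\vp\mu\le0$ persists in the limit. On the other hand, $0=G(\fS,p)\le\ip\vp\mu$ by Lemma \ref{lem:shadow}. For any admissible $\fS'$, that lemma and the convexity of $R$, whose gradient at $\vp$ is $\mu$, now give
\[
J(\fS',p)\le\ip{\vp'}\mu-R(\vp')\le\ip\vp\mu-R(\vp)=J(\fS,p).
\]
Hence $(p,\fS)$ is an equilibrium.

\emph{Step 5: Uniqueness.} For any quotes, all strategies that clear the market are admissible and satisfy $J=-R$. The position of any equilibrium therefore minimizes the strictly convex functional $R$ over this convex set, and is unique. It determines the process $Z$ of Lemma \ref{lem:foc}. This process matches the quotes, which are thus unique by \eqref{eq:comp}. Their signs are also given by Lemma \ref{lem:foc}.
\end{proof}

\subsection{The Order of the Spread}

From here on, constants do not depend on $n$, and we drop this index.

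\begin{proof}[Proof of Theorem \ref{thm:order}]
Let $\mu,Z$ be as in Lemma \ref{lem:foc}. By that lemma and Lemma \ref{lem:poincare},
\begin{equation}\label{eq:chain}
\|Z\|\le2\|\eps\|\le\|p^b\|+\|p^a\|\le C\|\mu\|/n.
\end{equation}

\emph{Step 1: Upper bounds.} Extend $Y$ by zero to negative times and put $Y^\delta_t=\delta^{-1}\int_{t-\delta}^tY_s\,ds$. Integration by parts gives $\ip{Y^\delta}\mu=-\ip{\dot Y^\delta}Z$. Since $\ip\vp\mu=0$,
\begin{equation}\label{eq:interp}
\|\mu\|^2\le C\ip{\vp-Y}\mu=-C\ip Y\mu\le C\big(\|\mu\|\,\|Y-Y^\delta\|+\|Z\|\,\|\dot Y^\delta\|\big).
\end{equation}
With \eqref{eq:chain}, this yields $\|\mu\|\le C(\|Y-Y^\delta\|+\|\dot Y^\delta\|/n)$. Letting first $n\to\infty$ and then $\delta\to0$ shows that $\|\mu\|\to0$, and hence $n\|\eps\|\to0$. If $Y_0=0$ and the first condition in \eqref{eq:H} holds, then $\|Y-Y^\delta\|\le C\delta^H$ and $\|\dot Y^\delta\|\le C\delta^{H-1}$. The choice $\delta=1/n$ gives
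\begin{equation}\label{eq:upper}
\|\vp-Y\|\le Cn^{-H},\qquad\|p^b\|+\|p^a\|\le Cn^{-1-H}.
\end{equation}

\emph{Step 2: Clearing limits the volume.} Let $\chi_t=1$ if the last execution in $[0,t]$ was at the bid, and $\chi_t=0$ otherwise. Define $dQ=\chi\,dM^B+(1-\chi)\,dM^S$. Then
\[
\chi\,d\vp=dQ+d\Phi^b,\qquad d\chi=(1-\chi_-)\,dN^b-\chi_-\,dN^a.
\]
Take expectations in $d(\chi\vp)=\chi\,d\vp+\vp_-\,d\chi$. As $E^0\Phi^b=E^0\vp=0$,
\[
EQ_t=E[\chi_t\vp_t]+E\int_0^t(\alpha^b+\alpha^a)\chi\vp\,ds.
\]
Given $\omega^0$, the processes $\chi$ and $Y$ are independent, so $E^0[\chi Y]=0$. We may therefore replace $\vp$ by $\vp-Y$ on the right. Put $\delta=1/n$ and average over $t\in[T-\delta,T]$. This gives
\begin{equation}\label{eq:Q}
EQ_{T-\delta}\le Cn\|\vp-Y\|.
\end{equation}

\emph{Step 3: Lower bounds.} For $t\in[\delta,T-2\delta]$, consider the event that there is no execution in $(t,t+\delta]$ and that $\chi_t=1_{\{Y_{t+\delta}>Y_t\}}$. Given $(\omega^0,\omega^1)$, its probability is bounded away from zero, uniformly in $n$ and $t$. On this event, all trades in the direction of $Y_{t+\delta}-Y_t$ are counted by $Q$, so
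\[
|Y_{t+\delta}-Y_t|\le|\vp_t-Y_t|+|\vp_{t+\delta}-Y_{t+\delta}|+Q_{t+\delta}-Q_t.
\]
Take expectations, integrate, and use \eqref{eq:Q}:
\[
\int_\delta^{T-2\delta}E|Y_{t+\delta}-Y_t|\,dt\le C\big(\|\vp-Y\|+\delta\,EQ_{T-\delta}\big)\le C\|\vp-Y\|.
\]
The two omitted intervals contribute $O(\delta^{1+H})$ to the integral in \eqref{eq:H}. Hence $\|\vp-Y\|\asymp\|\mu\|\asymp n^{-H}$. Finally, use \eqref{eq:interp} with $\delta=\kappa/n$. For a small enough constant $\kappa>0$, the first term on its right-hand side is at most $\|\mu\|^2/2$. It follows that $n^{-2H}\le C\|Z\|\,n^{1-H}$, and \eqref{eq:chain} gives the lower bound for $\|\eps\|$.
\end{proof}

\subsection{An Approximate Equilibrium}

Assumption \ref{ass:ito} is now in force.

\begin{lemma}\label{lem:w}
Equation \eqref{eq:w} has a unique positive solution. It is a continuous common process that is bounded and bounded away from zero.
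\end{lemma}

\begin{proof}
We have $w\le\beta(w,h)\le w+h$ and $\Gamma(w,h)\le h^2/w$, so both functions are continuous up to $h=0$. The ratio $z=\beta/h$ solves $z-\tanh z=w/h$. Hence $\Gamma$ is nonincreasing in $w$ and nondecreasing in $h$, and it tends to infinity as $w\downarrow0$ if $h>0$. By Assumption \ref{ass:ito}, there are constants $h_0,\pi_0>0$ such that at all times at least the fraction $\pi_0$ of the population has $h_t\ge h_0$. Therefore
\begin{equation}\label{eq:Gamma}
\pi_0\,\Gamma(w,h_0)\le E^0[\Gamma(w,h_t)]\le C/w.
\end{equation}
As $1-I^2$ is bounded away from zero, existence, uniqueness, and the bounds follow. The equation is jointly continuous in $(t,w)$ by dominated convergence, and it is $\cF^0_t$-measurable. So its unique root is continuous and adapted.
\end{proof}

Let $\tau=\tau(t)$ be the last execution in $[0,t]$. Before the first execution, set $\tau=0$ and $y=0$. Write $X\simeq X'$ if $\|X-X'\|\to0$ as $n\to\infty$. Given $(\omega^0,\omega^1)$, the variable $n(t-\tau)$ is stochastically dominated by an exponential variable with a fixed parameter. Hence $X_\tau\simeq X$ for every bounded, continuous, $\bG$-adapted process $X$.

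Given $\omega^0$ and the executions, $B$ is still a Brownian motion. By It\^o's isometry,
\[
nE\big|Y_t-Y_\tau-\eta_\tau(B_t-B_\tau)\big|^2\le CE\Big[n(t-\tau)^2+n(t-\tau)\sup_{\tau\le s\le t}|\eta_s-\eta_\tau|^2\Big],
\]
which tends to zero boundedly. The period before the first execution contributes $O(1/n)$ to $n\|\wh\vp-Y\|^2$. So \eqref{eq:y} gives
\begin{equation}\label{eq:dev}
\sqrt n\,(\wh\vp-Y)\simeq y-Iw.
\end{equation}

For $|y|\le\beta=\beta(w,h)$, define
\[
F(y;w,h)=\frac1w\Big(y-h\,\frac{\sinh(y/h)}{\cosh(\beta/h)}\Big),\qquad F(y;w,0)=\frac yw.
\]
This function is jointly continuous and increasing in $y$, with $F(\pm\beta)=\pm1$. For $h>0$,
\begin{equation}\label{eq:ode}
F'(\pm\beta)=0,\qquad0\le F'\le1/w,\qquad h^2F''=F-y/w.
\end{equation}
Put $U_t=F(y_t;w_\tau,h_\tau)$. Let $K^S$ and $K^B$ be the cumulative market sales and purchases of $\wh\fS$ between executions.

\begin{lemma}\label{lem:average}
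We have
\[
E^0y\simeq Iw,\qquad E^0U\simeq I\,E^0\Theta(z),\qquad E^0[y^2]\simeq E^0[\beta^2-2h\beta\coth z+2h^2].
\]
The processes $E^0K^S$ and $E^0K^B$ have densities $\sqrt n\,k^S$ and $\sqrt n\,k^B$, where $k^S,k^B$ are uniformly bounded and
\[
k^S\simeq\frac\lambda2E^0[h(\coth z+I\tanh z)],\qquad k^B\simeq\frac\lambda2E^0[h(\coth z-I\tanh z)].
\]
\end{lemma}

\begin{proof}
Let $g_v(y_0,y)$ be the transition density of a Brownian motion with volatility $\eta>0$, reflected in $[-\beta,\beta]$. Its expected regulator at $\pm\beta$ grows at the rate $\frac12\eta^2g_v(y_0,\pm\beta)$ at time $v$. By the method of images, this rate is at most $C\eta(1+v^{-1/2})$ for the parameters that occur here. If the motion starts at an endpoint, both this rate and the law at time $v$ depend continuously on $(\eta,\beta)$, up to and including $\eta=0$.

Fix $\omega^0$ and $t>0$. The last execution is on side $i$ and at time $s=t-v/n$ with probability
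\[
\lambda^i_s\exp\Big(-n\int_s^t\lambda_r\,dr\Big)dv,\qquad0<v<nt,
\]
independently of $\omega^1$. Given this and $\cF^1_s$, the variable $y_t$ is the above motion at time $v$, with parameters $(\eta_s,\beta_s)$. It starts from $\beta_s$ if $i=b$ and from $-\beta_s$ if $i=a$. Its regulators are $\sqrt n$ times the market orders since $s$. By Fubini's theorem, $k^S_t$ and $k^B_t$ exist. They are obtained by integrating the population averages of the regulator rates against the displayed weights, and are thus bounded.

The weights are at most $Ce^{-v/C}$ and converge to $\lambda^i_te^{-\lambda_tv}$. By dominated convergence, all quantities in the lemma converge boundedly to their counterparts with the parameters frozen at time $t$. To compute these, use the resolvent kernel for Neumann boundary conditions,
\[
\lambda\int_0^\infty e^{-\lambda v}g_v(\pm\beta,y)\,dv=\frac{\cosh((\beta\pm y)/h)}{h\sinh2z}.
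\]
Mixing the two starting points with the weights $(1\pm I)/2$ gives the density
\[
f(y)=\frac1{2h}\Big(\frac{\cosh(y/h)}{\sinh z}+I\,\frac{\sinh(y/h)}{\cosh z}\Big),\qquad|y|\le\beta.
\]
Direct integration and \eqref{eq:beta} yield
\[
\int yf\,dy=Iw,\qquad\int Ff\,dy=I\,\Theta(z),\qquad\int y^2f\,dy=\beta^2-2h\beta\coth z+2h^2.
\]
The limiting regulator rates are $\frac12\eta^2f(\pm\beta)=\frac12\lambda h(\coth z\pm I\tanh z)$. If $\eta_t=0$, the limiting law has the masses $(1\pm I)/2$ at $\pm w$ and the rates vanish, so the same formulas hold.
\end{proof}

\begin{lemma}\label{lem:approx}
The strategy $\wh\fS$ is regular, and the densities $\zeta^i$ of $E^0\wh\Phi^i$ satisfy $\|\zeta^i\|=o(\sqrt n)$. Moreover, there are quotes $\wh p$ with a shadow price $\wh Z$, with drift $\wh\mu$, such that $G(\wh\fS,\wh p)=\ip{\wh\vp}{\wh\mu}$ and
\[
n^{3/2}\wh p^{\,b}\simeq q-e,\qquad n^{3/2}\wh p^{\,a}\simeq q+e,\qquad n^{3/2}E^0\wh Z\simeq0,\qquad\sqrt n\,\wh\mu\simeq\sqrt n\,c\,(\wh\vp-Y).
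\]
\end{lemma}

\begin{proof}
\emph{Step 1: Approximate clearing.} By \eqref{eq:target} and \eqref{eq:dev}, the signed purchases $\wh\ell^i$ at executions have finite norm and satisfy $\sqrt n\,\wh\ell^b\simeq\beta-y$ and $\sqrt n\,\wh\ell^a\simeq-\beta-y$. Together with Lemma \ref{lem:average}, this shows that $\wh\fS$ is regular and that
\begin{align*}
\zeta^b/\sqrt n=\lambda^bE^0[\sqrt n\,\wh\ell^b]-k^S&\simeq\frac\lambda2E^0\big[(1+I)(\beta-Iw)-h(\coth z+I\tanh z)\big]\\
&=\frac\lambda2\big((1-I^2)w-E^0[\Gamma(w,h)]\big)=0.
\end{align*}
Here we used $\beta=w+h\tanh z$, the identity $\coth z-\tanh z=2/\sinh2z$, and \eqref{eq:w}. The computation for $-\zeta^a$ is the same with $-I$ in place of $I$.

\emph{Step 2: The shadow price.} Smooth $e$ by setting
\[
\wt e_t=\min\{1,n(T-t)\}\,\sqrt n\int_{(t-n^{-1/2})^+}^te_s\,ds,
\]
and define $\wt q$ from $q$ in the same way. These processes are common, uniformly bounded, and zero at $T$. They satisfy $\wt e\simeq e$ and $\wt q\simeq q$, and their time derivatives have norm $O(\sqrt n)$. Define
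\[
\wh p^{\,b}=n^{-3/2}(\wt q-\wt e),\qquad\wh p^{\,a}=n^{-3/2}(\wt q+\wt e),\qquad\wh Z=n^{-3/2}(\wt q-\wt e\,U).
\]
The process $U$ takes values in $[-1,1]$. It equals $1$ at executions at the bid and whenever $\wh\fS$ sells by a market order. It equals $-1$ at executions at the ask and whenever $\wh\fS$ buys by a market order. By It\^o's formula and \eqref{eq:ode}, $U$ is a square-integrable martingale plus the time integral of
\[
n\big(\lambda_\tau(U-y/w_\tau)+\lambda(I-U)\big).
\]
The first term comes from the diffusion, and the second compensates the jumps to $\pm1$. As $\wh Z_T=0$, it follows that $\wh Z$ is a shadow price for $\wh p$. The market orders of $\wh\fS$ are executed at this shadow price, so $G(\wh\fS,\wh p)=\ip{\wh\vp}{\wh\mu}$ by Lemma \ref{lem:shadow}. The drift of $\wh Z$ satisfies
\[
\sqrt n\,\wh\mu\simeq-e\lambda(I-y/w)=c\,(y-Iw)\simeq\sqrt n\,c\,(\wh\vp-Y),
\]
by \eqref{eq:eq} and \eqref{eq:dev}. Finally, $n^{3/2}E^0\wh Z\simeq q-eI\,E^0\Theta(z)=0$ by Lemma \ref{lem:average}.
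\end{proof}

\subsection{Proof of the Explicit Formulas}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
Let $\mu,Z$ belong to the equilibrium as in Lemma \ref{lem:foc}. The first condition in \eqref{eq:H} holds with $H=1/2$, so $\|p^i\|=O(n^{-3/2})$ by \eqref{eq:upper}. The same bound holds for $\wh p^{\,i}$. By \eqref{eq:regular} and Lemma \ref{lem:approx},
\begin{equation}\label{eq:small}
G(\wh\fS,p)=o(1/n),\qquad G(\wh\fS,\wh p)=o(1/n).
\end{equation}
Lemmas \ref{lem:shadow}, \ref{lem:foc}, and \ref{lem:approx} provide the four relations
\[
\ip\vp\mu=0,\qquad\ip{\wh\vp}\mu\ge G(\wh\fS,p),\qquad\ip\vp{\wh\mu}\ge G(\fS,\wh p)=0,\qquad\ip{\wh\vp}{\wh\mu}=G(\wh\fS,\wh p).
\]
Combining them gives
\[
\ip{\vp-\wh\vp}{\mu-\wh\mu}\le G(\wh\fS,\wh p)-G(\wh\fS,p)=o(1/n).
\]
By Lemma \ref{lem:approx}, $\mu-\wh\mu$ differs from $c(\vp-\wh\vp)$ by $o(n^{-1/2})$ in norm. Since $c$ is bounded and bounded away from zero, we conclude that
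\[
\|\vp-\wh\vp\|=o(n^{-1/2}),\qquad\|\mu-\wh\mu\|=o(n^{-1/2}).
\]
The process $Z-\wh Z$ has drift $\mu-\wh\mu$ and matches $p-\wh p$. As $E^0Z=0$, Lemma \ref{lem:poincare} yields
\[
\|p^i-\wh p^{\,i}\|\le4\|E^0\wh Z\|+C\|\mu-\wh\mu\|/n=o(n^{-3/2}).
\]
This proves the assertions about quotes and positions.

For the welfare, $J(\fS,p)=-R(\vp)=-R(\wh\vp)+o(1/n)$, and $J(\wh\fS,p)=-R(\wh\vp)+o(1/n)$ by \eqref{eq:small}. By \eqref{eq:dev}, $2nR(\wh\vp)=E\int c\,(y-Iw)^2dt+o(1)$. Inserting the moments from Lemma \ref{lem:average} gives the stated formula.
\end{proof}

\section{Prescribed Quotes}

So far, the execution rates were given and prices cleared the market. If the rules of the trading venue fix the quotes, then the depth of the book, and with it the execution rates, must adjust instead. This corresponds to the parametrization in \cite{kmk}, where the spread is the small parameter. At the leading order, the map from rates to quotes can be inverted.

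\begin{theorem}\label{thm:inverse}
Let $\sigma$ and $Y$ satisfy Assumptions \ref{ass:basic} and \ref{ass:ito}. Let $\mathcal E^b,\mathcal E^a$ be positive, continuous common processes that are bounded and bounded away from zero. Then there is exactly one pair $(\lambda^b,\lambda^a)$ of processes with these same properties for which the equilibria with the rates $\alpha^i=\eps^{-2/3}\lambda^i$ satisfy
\[
\|p^b/\eps+\mathcal E^b\|+\|p^a/\eps-\mathcal E^a\|\to0\qquad\text{as the parameter }\eps\downarrow0.
\]
Moreover, $\lambda^b_t-\lambda^a_t$ has the sign of $\mathcal E^a_t-\mathcal E^b_t$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:explicit} with $n=\eps^{-2/3}$, the convergence holds if and only if the processes in \eqref{eq:eq} are $e=(\mathcal E^a+\mathcal E^b)/2$ and $q=(\mathcal E^a-\mathcal E^b)/2$. The functions $\beta$ and $\Gamma$ are homogeneous of degree one. Hence $w_t=W_t(I_t)/\sqrt{\lambda_t}$, where $W_t(I)$ solves \eqref{eq:w} for $\lambda=1$ and the imbalance $I$, and $z_t$ depends on the rates only through $I_t$. The function $W_t(I)$ is jointly continuous in $(t,I)$, even in $I$, and nondecreasing in $|I|$. By \eqref{eq:Gamma}, it tends to infinity as $|I|\uparrow1$, uniformly in $(t,\omega^0)$. Consequently, $z_t$ is also nondecreasing in $|I|$ and tends to infinity uniformly.

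In the fraction defining $\Theta$, numerator and denominator vanish at zero. The quotient of their derivatives is $2z/\sinh2z$, which decreases strictly from one to zero. So $\Theta$ increases strictly from zero to one. It follows that $I\mapsto I\,E^0\Theta(z_t)$ is an odd, continuous, strictly increasing bijection of $(-1,1)$, which approaches $\pm1$ uniformly at the endpoints. The prescribed ratio $q_t/e_t$ is continuous and bounded away from $\pm1$. It therefore determines a unique process $I_t$ of the same sign, which is common, continuous, and bounded away from $\pm1$. The equation for $e_t$ then gives
\[
\lambda_t=\big(c_tW_t(I_t)/e_t\big)^{2/3},
\]
and the rates $\lambda^b=\lambda(1+I)/2$ and $\lambda^a=\lambda(1-I)/2$ have the required properties.
\end{proof}

For example, let the quotes be symmetric around $S$ with half-spread $\eps_t=\eps\mathcal E_t$, as in \cite{kmk}, and let $\eta$ be common. Then the execution rates of Theorem \ref{thm:inverse} are
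\[
\alpha^b_t=\alpha^a_t=\Big(\frac{z-1/z}{4}\,\frac{\gamma\sigma_t^2\eta_t}{\eps_t}\Big)^{2/3}\approx0.2031\,\Big(\frac{\gamma\sigma_t^2\eta_t}{\eps_t}\Big)^{2/3},\qquad z\tanh z=1.
\]
In this economy, equilibrium thus determines both the exponent and the two rate processes that are inputs in \cite{kmk}.

\end{document}
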